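# Which Self-Joins Are Harmless? A Parameterized Dichotomy for Approximate Operational Consistent Query Answering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform operational consistent query answering asks for the fraction of repairs, or of repairing sequences, of an inconsistent database that entail a query. Under primary keys, this fraction can be approximated efficiently for self-join-free conjunctive queries of bounded generalized hypertreewidth, and self-joins cannot be allowed in general. We ask which self-joins do the damage, and we answer this question when the query and the keys are the parameter.

With every set of primary keys and union of conjunctive queries we associate a finite, computable set of *essential witnesses*. A class admits a fixed-parameter tractable randomized approximation scheme if its essential witnesses have bounded submodular width. Otherwise, assuming the randomized Gap Exponential Time Hypothesis, not even a polynomial-factor approximation is fixed-parameter tractable. For recursively enumerable classes of bounded arity, it suffices to assume that Clique has no randomized fixed-parameter algorithm. The criterion is the same for uniform repairs, uniform sequences and classical subset repairs. It also yields a dichotomy for tuple-independent probabilistic databases.

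## 1 Introduction

In operational consistent query answering (CQA), an inconsistent database is repaired by deleting conflicting facts step by step [8]. The uniform variant [9] grades an answer by the fraction of repairs, or of repairing sequences, that entail it.

Calautti, Livshits, Pieris and Schneider [10] showed that, under primary keys, these fractions have a fully polynomial-time randomized approximation scheme (FPRAS) in combined complexity for self-join-free conjunctive queries (CQs) of bounded generalized hypertreewidth. They also exhibited acyclic queries with self-joins that have no FPRAS unless RP = NP. This shows that some self-joins are harmful, but not which ones. The following example suggests where to look.

**Example 1.1.** Let the first attribute of Status be a key, and consider the query

$$\mathrm{Ships}(x,z),\ \mathrm{Status}(z,\mathrm{closed}),\ \mathrm{Bills}(x',z'),\ \mathrm{Status}(z',\mathrm{closed}).$$

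Suppose that each depot has $P\ge2$ conflicting Status facts, one of which says "closed". A match with $z=z'$ survives in a random repair with probability $1/(P+1)$. Any other match survives with probability $1/(P+1)^2$. For large $P$, a relative approximation must therefore detect whether some match has $z=z'$. It must evaluate a join that the query never asked for.

Now replace each occurrence of "closed" by a fresh variable. Every match then survives, up to the values of these variables, with probability at least $4/9$. The hidden join no longer matters. ∎

Our goal is to determine which hidden joins matter, for all queries and all primary keys.

### 1.1 Our Contributions

We take the query and the keys as the parameter, and ask for a *fixed-parameter tractable randomized approximation scheme* (FPTRAS). Its running time may depend arbitrarily on the parameter, but must be a fixed polynomial in the size of the database. We introduce the *essential width* of a set of primary keys and a union of CQs, and prove the following.

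- Every class of bounded essential width has an FPTRAS, whatever its self-joins.
- No class of unbounded essential width has even a polynomial-factor approximation in fixed-parameter time. This assumes randomized Gap-ETH. For recursively enumerable classes of bounded arity, it assumes only that Clique has no randomized fixed-parameter algorithm.

The frontier differs from what the known results suggest. The acyclic queries shown in [10] to have no FPRAS have essential width one, so they have an FPTRAS. In particular, "FPTRAS" cannot be replaced by "FPRAS" in our upper bound, unless RP = NP. On the other hand, there is a hard class of acyclic queries that use each relation name at most twice. It becomes tractable when the occurrences of one constant are replaced by fresh variables.

The lower bound faces an obstacle that is specific to uniform repairs. No fact of a database $D$ has probability much below $1/|D|$, so a few cheap matches can be drowned out by many slightly more expensive ones. We show that each additional fact lets a match cheat in only one place. We then build instances that tolerate many such faults.

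Approximation in combined complexity was studied for probabilistic databases by van Bremen and Meel [7]. Amarilli et al. [2] treat self-joins for several particular classes of graph queries. Bienvenu, Figueira and Lafourcade [6] give a sufficient condition, involving *self-join width*, for counting minimal supports. To the best of our knowledge, no classification of all query classes was known, either for repairs or for probabilistic databases.

Without keys, our criterion becomes the known criterion for query evaluation, the width of the core [12, 16, 20]. Derived structures also govern exact subgraph counting [13] and valued constraint satisfaction [11]. Our algorithm combines the FPRAS of [10] with Marx's decomposition [5, 20], color-coding [1] and Karp–Luby sampling [18]. The last two were used together for parameterized counting in [4]. Our reductions build on the embeddings of Grohe [16] and Marx [20].

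## 2 Preliminaries

We write $[n]$ for $\{1,\dots,n\}$. The letter $f$ denotes a computable function of the parameter, not always the same one.

**Databases and Keys.** An *atom* is an expression $R(t_1,\dots,t_n)$ whose terms are variables or constants. A *fact* is an atom without variables, and a *database* is a finite set of facts.

A set $\Sigma$ of *primary keys* specifies a set of key positions for some relation names. For every other relation name, all positions count as key positions. A set of atoms is *consistent* if no two distinct atoms in it have the same relation name and agree on all key positions. A *block* of a database is a maximal set of facts with the same relation name and the same key values.

**Queries.** A *query* $Q$ is a finite union of Boolean CQs, possibly with constants. We identify a CQ with its set of atoms. Throughout, $q$ is the largest number of atoms in a disjunct of $Q$. A non-Boolean query is handled by substituting the candidate answer for its answer variables.

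The constants of $Q$ are called *rigid*. A *homomorphism* between sets of atoms is a map on terms that fixes the rigid terms and sends atoms to atoms. All other terms may be moved, including database constants that do not occur in $Q$. A finite set $U$ of atoms is a *model* of $Q$, written $U\models Q$, if some disjunct of $Q$ has a homomorphism to $U$.

**Width Measures.** The *Gaifman graph* of a set $W$ of atoms has the variables of $W$ as vertices. Two variables are adjacent if they occur in a common atom. Tree decompositions and the treewidth $\mathrm{tw}(W)$ refer to this graph.

The *submodular width* $\mathrm{subw}(W)$ [20] is the supremum, over functions $b$, of the minimum, over tree decompositions, of the largest value of $b$ on a bag. Here $b$ ranges over the monotone submodular functions with $b(\emptyset)=0$ and $b(\mathrm{var}(\alpha))\le1$ for all $\alpha\in W$. Submodular width is at most generalized hypertreewidth. For arity at most $r$,
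$$(\mathrm{tw}(W)+1)/r\le \mathrm{subw}(W)\le \mathrm{tw}(W)+1 .$$

**Complexity Assumptions.** Randomized algorithms may have bounded two-sided error. We use *randomized Gap-ETH* [14, 19] in the following form. There are constants $\eta,\rho>0$ and $\Delta\ge1$ for which no randomized algorithm solves the following problem in time $O(2^{\eta m})$. The input is a 3CNF formula with $m$ clauses in which each variable occurs at most $\Delta$ times. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\rho m$ clauses. The bound on occurrences is obtained from the usual formulation by the linear-size reduction of [22].

## 3 Uniform Operational CQA

**Operations and Repairs.** An *operation* selects two distinct facts that are still present in the same block, and deletes one or both of them. A *complete repairing sequence* is a sequence of operations, each recorded as the set it deletes, that ends in a consistent database. That database is an *operational repair*.

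Thus an operational repair keeps every singleton block, and keeps one fact or none from every other block. A *subset repair* [3] keeps exactly one fact from each block.

**Relative Frequencies.** We write $\mathrm{RF}^\star(D,\Sigma,Q)$ for the probability that $Q$ holds in:

- a uniformly random operational repair, if $\star=\mathrm{ur}$;
- the result of a uniformly random complete repairing sequence, if $\star=\mathrm{us}$;
- a uniformly random subset repair, if $\star=\mathrm{sr}$.

We use the following case of the main result of [10].

**Theorem 3.1** ([10, Theorem 3.6]). *There is an FPRAS for $\mathrm{RF}^{\mathrm{ur}}$ whose input is a database, a set of primary keys, and an acyclic self-join-free CQ.*

### 3.1 Problems of Interest

Let $\mathcal C$ be a class of pairs $(\Sigma,Q)$.

> **PROBLEM:** $\mathsf{OCQA}^\star[\mathcal C]$
> **INPUT:** A pair $(\Sigma,Q)\in\mathcal C$ and a database $D$.
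> **PARAMETER:** $\|\Sigma\|+\|Q\|$.
> **OUTPUT:** $\mathrm{RF}^\star(D,\Sigma,Q)$.

*FPT time* means time $f\cdot\|D\|^{O(1)}$. An FPTRAS [4, 15] returns, with probability at least $1-\delta$, an estimate of relative error at most $\varepsilon$, in time $f\cdot\mathrm{poly}(\|D\|,1/\varepsilon,\log(1/\delta))$.

A *weak approximation* runs in FPT time and, with probability at least $2/3$, is correct within a factor $(|D|+2)^a$, for some fixed integer $a\ge 1$. An FPTRAS clearly gives a weak approximation.

Essential width is defined in Section 4. Our main result is the following.

**Theorem 3.2.** *Let $\mathcal C$ be a class of pairs consisting of a set of primary keys and a query, and let $\star\in\{\mathrm{ur},\mathrm{us},\mathrm{sr}\}$.*

1. *If $\mathcal C$ has bounded essential width, then $\mathsf{OCQA}^\star[\mathcal C]$ has an FPTRAS.*
2. *If $\mathcal C$ has unbounded essential width, then $\mathsf{OCQA}^\star[\mathcal C]$ has no weak approximation, under either of the following assumptions:*
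   - *(a) $\mathcal C$ is recursively enumerable and has bounded arity, and Clique, parameterized by solution size, has no randomized FPT algorithm;*
   - *(b) randomized Gap-ETH holds.*

### 3.2 Plan of Attack

We first reduce the three semantics to one. From now on, $S$ is a uniformly random subset repair of $D$. For a set $Z$ of blocks, $S-Z$ is obtained from $S$ by removing its facts that lie in those blocks.

**Lemma 3.3.** *For each $\star$, the random repair that defines $\mathrm{RF}^\star$ is distributed as $S-Z$, where $Z$ is a random set of blocks with the following properties:*

1. *$Z$ is independent of $S$, and can be sampled within total variation distance $\xi$ in time $\mathrm{poly}(\|D\|,\log(1/\xi))$.*
2. *Any $j$ given blocks all lie outside $Z$ with probability at least $(2/3)^j$.*

A match of $Q$ uses at most $q$ blocks. Hence
$$(2/3)^q\,\mathrm{RF}^{\mathrm{sr}}\ \le\ \mathrm{RF}^\star\ \le\ \mathrm{RF}^{\mathrm{sr}}. \tag{1}$$

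It remains to understand the event $S\models Q$. Section 4 identifies the matches that dominate this event. Section 5 uses them to approximate its probability, and Section 6 shows that each of them can carry a hard problem. The proofs are in the appendices.

## 4 A New Width Measure

Fix a pair $(\Sigma,Q)$.

### 4.1 Essential Witnesses

Some atoms constrain which fact a repair chooses from a block. Others only ask that the block exist.

**Definition 4.1 (Loose and Tight Atoms).** An atom $\alpha\in U$ is *loose in $U$* if each of its non-key positions holds a non-rigid term that occurs exactly once in $U$. Otherwise it is *tight in $U$*. A homomorphism from $U$ is *separating* if it is injective on the tight atoms of $U$. ∎

An atom with no non-key positions is always loose. Intuitively, only tight atoms cost probability. A separating homomorphism from $U$ to $W$ says that $U$ is at least as general as $W$ and no more expensive.

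**Definition 4.2 (Essential Witness).** An *essential witness* of $(\Sigma,Q)$ is a consistent model $W$ of $Q$ with the following property. For every model $U$ of $Q$ and every separating homomorphism $g:U\to W$, there is a homomorphism $s:W\to U$ such that $g\circ s$ is the identity. ∎

We call $s$ a *right inverse* of $g$. We always regard the non-rigid terms of an essential witness as variables.

**Lemma 4.3.**

1. *Separating homomorphisms send tight atoms to tight atoms. Hence they are closed under composition.*
2. *For every consistent model $U$, some essential witness has a separating homomorphism to $U$.*
3. *An essential witness has no proper subset that is a model. Up to isomorphism, it is obtained from a disjunct of $Q$ by applying a most general unifier of some groups of atoms. In particular, it has at most $q$ atoms.*
4. *The essential witnesses can be computed from $(\Sigma,Q)$, up to isomorphism.*

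### 4.2 Essential Width

**Definition 4.4 (Essential Width).** The *essential width* of $(\Sigma,Q)$ is the largest submodular width of an essential witness, or $0$ if there is none. ∎

For classes of bounded arity, essential width is bounded exactly when the essential witnesses have bounded treewidth.

For a graph $G$ without isolated vertices and a constant $\mathsf c$, let
$$Q_G=\{\,I_{u,e}(x_u,z_{u,e}),\ R_e(z_{u,e},\mathsf c)\ \mid\ e\in E(G),\ u\in e\,\},$$
where the first position is the key of each $R_e$ and there are no other keys. This query is acyclic and uses each relation name at most twice. Let $Q'_G$ be obtained by replacing each occurrence of $\mathsf c$ by a fresh variable.

**Proposition 4.5.**

1. *A self-join-free CQ is its own only essential witness. If $\Sigma=\emptyset$, the only essential witness of a CQ is its core.*
2. *$Q_G$ has an essential witness of treewidth at least that of $G$. In contrast, $Q'_G$ has essential width at most $1$.*
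3. *The walk query $E(x_0,x_1,\mathsf c),\dots,E(x_{k-1},x_k,\mathsf c)$, with key positions $\{1,2\}$, has essential width at most $2$.*
4. *The acyclic queries that are shown to have no FPRAS in [10, Theorem 3.5(2)] have essential width at most $1$.*

Item (2) shows that the width of the query does not determine the complexity. Item (3) shows that the largest width of a homomorphic image does not determine it either, since long walks map onto graphs of large treewidth.

## 5 Parameterized Approximations

We cover the event $S\models Q$ by a small number of events to which Theorem 3.1 applies. For each essential witness, we color the blocks so that different tight atoms draw on different blocks. Loose atoms read the whole database, since $S$ meets every block. This removes the self-joins. The next result then removes the cycles.

**Theorem 5.1** ([20, Section 4]; see [5, Section 4] for this form). *Fix $w\ge1$. Given a CQ $Q'$ with $\mathrm{subw}(Q')\le w$ and a database $D'$, one can compute in time $f(\|Q'\|)\cdot\|D'\|^{O(w)}$ a list of tree decompositions of $Q'$, and a relation on the variables of each of their bags, with the following property. For every homomorphism $h:Q'\to D'$, there is a listed decomposition such that the restriction of $h$ to each of its bags belongs to the relation of that bag. Whether $D'\models Q'$ can be decided within the same time bound.*

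Constants in $Q'$ are removed beforehand by selection and projection.

**Lemma 5.2.** *Fix $w\ge1$. Given $D$ and a pair $(\Sigma,Q)$ of essential width at most $w$, one can compute in FPT time descriptions of non-empty sets $E_1,\dots,E_M$ of subset repairs such that:*

1. *$S\models Q$ if and only if $S\in E_1\cup\dots\cup E_M$;*
2. *membership in each $E_i$ is decidable in FPT time;*
3. *each $p_i=\Pr[S\in E_i]$ has an FPTRAS, and the uniform distribution on $E_i$ can be sampled within total variation distance $\xi$ in time $f\cdot\mathrm{poly}(\|D\|,1/\xi)$.*

**The Procedure.** Compute $E_1,\dots,E_M$. For each $i$, do the following.

1. Estimate $p_i$.
2. Repeatedly sample $S$ from $E_i$, and sample $Z$ as in Lemma 3.3. Estimate the probability $t_i$ that $S\notin E_1\cup\dots\cup E_{i-1}$ and $S-Z\models Q$.

Return the resulting estimate of $\sum_i p_it_i$. Appendix C shows that this is an FPTRAS, which proves Theorem 3.2(1).

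## 6 Inapproximability

Fix an essential witness $W$ with $\tau$ tight atoms. We route the variables of a constraint problem through $W$, and turn the result into a database.

### 6.1 Networks with Faults

**Definition 6.1 (Network).** A *network* on $W$ consists of:

- a finite set $Y$ of *signals* and an integer $N\ge2$;
- for each signal $y$, a non-empty set $\psi(y)$ of variables that is connected in the Gaifman graph of $W$;
- for each atom $\alpha\in W$, a set $\Gamma_\alpha$ of maps $Y_\alpha\to[N]$.

Here $Y_x=\{y\mid x\in\psi(y)\}$ and $Y_\alpha=\bigcup_{x\in\mathrm{var}(\alpha)}Y_x$. The network has *load* $d$ if $|Y_\alpha|\le d$ for all $\alpha$.

A *selection* picks $\gamma_\alpha\in\Gamma_\alpha$ for every $\alpha$. A variable $x$ is *broken* if two atoms $\alpha,\beta$ that contain $x$ have $\gamma_\alpha|_{Y_x}\ne\gamma_\beta|_{Y_x}$. The *number of faults* of the selection is the least number of atoms that together contain all broken variables. ∎

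We will repeatedly use the following observation, which follows by walking along paths.

> (†) If $C\subseteq\psi(y)$ is connected and contains no broken variable, then all atoms that meet $C$ give $y$ the same value.

The central lemma says that every fault costs a factor that we are free to choose.

**Lemma 6.2.** *Consider a network on $W$ of load $d\ge1$ and an integer $\kappa\ge1$, and let $P=N^{(\kappa+2)d}$. One can construct, in time polynomial in $P$ and the size of the input, a database $D$ with $|D|\le qN^dP$ such that:*

1. *if some selection has no faults, then $\mathrm{RF}^{\mathrm{sr}}(D,\Sigma,Q)\ge P^{-\tau}$;*
2. *if every selection has at least $j_0$ faults, then $\mathrm{RF}^{\mathrm{sr}}(D,\Sigma,Q)\le f\cdot N^{|Y|-\kappa dj_0}\cdot P^{-\tau}$.*

*Here $f$ depends only on $(\Sigma,Q)$.*

Each map in $\Gamma_\alpha$ becomes a fact, and the blocks that come from tight atoms are padded to size $P$. Suppose that a match of $Q$ uses $\tau+j$ facts that depend on a lucky choice in a padded block. Merging its duplicates gives a model with a separating homomorphism to $W$. The right inverse provided by Definition 4.2 then yields a selection with at most $j$ faults. Its existence also limits the number of such matches to $f\cdot N^{|Y|+2dj}$. A union bound, in the style of a Peierls argument, completes the proof.

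### 6.2 Tolerating Faults

It remains to build networks in which a no-instance forces many faults.

For bounded arity, we use a large grid minor of $W$. Each signal travels along a band of many parallel rows or columns, so a few faults leave one line of each band intact.

For unbounded arity, a single atom may touch a great many signals. Here we use a gap in the source problem, together with the following result.

**Theorem 6.3** ([20, Theorems 5.1 and 6.1]). *For every $\theta>0$ there is a $w$ such that the following holds for every fixed $W$ with $\mathrm{subw}(W)\ge w$. Given a graph $G$ without isolated vertices and with sufficiently many edges, one can compute in polynomial time non-empty connected sets $\psi(v)$ of variables of $W$, for $v\in V(G)$, such that:*

- *for every edge $uv$ of $G$, some atom meets both $\psi(u)$ and $\psi(v)$;*
- *every atom meets at most $\theta|E(G)|$ of these sets.*

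Appendix E gives both constructions, which prove Theorem 3.2(2).

### 6.3 Probabilistic Databases

In a *tuple-independent database*, each fact is present independently with a given rational probability. For a query $Q$, let $Q^\circ$ be obtained by appending a new constant $\mathsf c$ to every atom. Let $\Sigma^\circ$ make all the original positions key positions.

**Corollary 6.4.** *Let $\mathcal Q$ be a class of queries, and let $\mathcal C=\{(\Sigma^\circ,Q^\circ)\mid Q\in\mathcal Q\}$. Consider the problem of computing the probability of a query from $\mathcal Q$ on a tuple-independent database. If $\mathcal C$ has bounded essential width, this problem has an FPTRAS. Otherwise it has no weak approximation, under either assumption of Theorem 3.2(2).*

## 7 Future Work

Our classification is parameterized. By Proposition 4.5(4), polynomial-time approximability requires more than bounded essential width, unless RP = NP, and we do not know the right condition. We also do not know whether ETH can replace Gap-ETH for classes of unbounded arity.

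## A Proof of Lemma 3.3

For $\mathrm{sr}$, take $Z=\emptyset$. For $\mathrm{ur}$, put each block of size $n\ge2$ into $Z$ independently with probability $1/(n+1)\le1/3$.

Now consider $\mathrm{us}$. A complete repairing sequence is an interleaving of complete sequences for the individual blocks. Let $o_m(\ell)$ be the number of ordered partitions of an $m$-element set into $\ell$ parts of size one or two.

Take a block of size $n\ge2$. Among its complete sequences of length $\ell$, exactly $o_{n-1}(\ell)$ keep a given fact. A sequence that empties the block must end by deleting a pair, so there are $\binom n2 o_{n-2}(\ell-1)$ of these. Counting the partitions whose first part is a singleton gives $o_{n-1}(\ell)\ge(n-1)\,o_{n-2}(\ell-1)$. Therefore
$$\binom n2 o_{n-2}(\ell-1)\ \le\ \tfrac12\, n\,o_{n-1}(\ell).$$

Condition on the number $\ell_B$ of operations in each block $B$. The number of interleavings is then fixed, so the blocks are independent. By the displayed inequality, each block becomes empty with probability at most $1/3$. Otherwise, it keeps a uniformly random fact.

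Let $Z$ be the set of emptied blocks. Extend the repair to $S$ by choosing an independent uniform fact in each block of $Z$. Conditionally on the lengths and on $Z$, the repair $S$ is uniform, so it is independent of $Z$. Property (2) holds conditionally on the lengths, and hence also unconditionally.

Finally, let $c_B(\ell)$ be the number of complete sequences of length $\ell$ for $B$. The vector of lengths has weight $(\sum_B\ell_B)!\prod_B c_B(\ell_B)/\ell_B!$. It can be sampled by dynamic programming over the blocks and the total length. Given this vector, we sample $Z$ block by block. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.3

**Item (1).** Let $g:U\to W$ be separating, and let $\alpha$ be tight in $U$. Some non-key position $i$ of $\alpha$ holds a term $t$ that is rigid or has a second occurrence. If $t$ is rigid, then $g(\alpha)$ is tight.

Otherwise, let the second occurrence be at position $i'$ of an atom $\beta$. Suppose that $g(\beta)=g(\alpha)$ and $i'=i$. Then $\beta\ne\alpha$, and $\beta$ is tight because of its position $i$. This contradicts that $g$ is separating. So $g(t)$ has two distinct occurrences in $W$, and $g(\alpha)$ is tight.

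**Item (2).** Write $V\preceq V'$ if there is a separating homomorphism from $V$ to $V'$. This is a preorder, and $V\subseteq V'$ implies $V\preceq V'$.

Call a model *small* if it is the image of a disjunct of $Q$. Every model contains a small one, and there are finitely many small models up to isomorphism. Among the small models $V\preceq U$, consider the $\preceq$-minimal ones, and let $W$ be one of these with the fewest atoms. By passing to a small subset of $V$, we obtain:

> (∗) Every model $V\preceq W$ satisfies $W\preceq V$ and $|V|\ge|W|$.

Let $g:V\to W$ be separating, where $V$ is a model. By (∗) there is a homomorphism $s':W\to V$. The image of $\sigma=g\circ s'$ is a model contained in $W$, so by (∗) it is all of $W$. Thus $\sigma$ permutes the terms and the atoms of $W$, and $s'\circ\sigma^{-1}$ is a right inverse of $g$.

It remains to show that $W$ is consistent. Suppose that distinct atoms $\alpha,\beta\in W$ have the same relation name and key values. They have the same image under the separating homomorphism to the consistent model $U$. So one of them, say $\alpha$, is loose. Mapping the non-key terms of $\alpha$ to those of $\beta$ gives a homomorphism from $W$ to $W\setminus\{\alpha\}$. The latter is therefore a model, which contradicts (∗).

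**Item (3).** The inclusion of a model $V\subseteq W$ is separating. It has a right inverse only if $V=W$. Hence $W=h(Q_0)$ for some disjunct $Q_0$ and homomorphism $h$.

Group the atoms of $Q_0$ by their images under $h$, and apply a most general unifier of these groups. This gives a model $U$, and $h$ induces a homomorphism $g:U\to W$ that is bijective on atoms. A right inverse of $g$ is injective on atoms, hence also surjective on them. So $g$ is an isomorphism.

**Item (4).** By item (3), only small models are candidates for $W$. In Definition 4.2 it also suffices to consider small models $U$. Indeed, the restriction of a separating homomorphism to a subset is separating, and a right inverse of the restriction is a right inverse of the original map. A finite search therefore suffices. ∎

### B.2 Proof of Proposition 4.5

We use the fact that the only endomorphism of a self-join-free set of atoms is the identity.

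**Item (1).** In both cases $Q$ is consistent, so an essential witness $W$ exists. Also, every homomorphism $h:Q\to W$ is separating, so it has a right inverse $s$. If $Q$ is self-join-free, then $s\circ h$ is the identity as well, so $W\cong Q$. If $\Sigma=\emptyset$, then $W$ is homomorphically equivalent to $Q$, and it is a core by Lemma 4.3(3).

**Item (2).** Obtain $W_G$ from $Q_G$ by identifying $z_{u,e}$ with $z_{v,e}$ for every edge $e=uv$. This is a self-join-free model, and its Gaifman graph is a subdivision of $G$.

Let $g:U\to W_G$ be separating, and let $h:Q_G\to U$ be a homomorphism. The images under $h$ of the two $R_e$-atoms are tight, since they hold $\mathsf c$ in a non-key position. They have the same image under $g$, so they are equal. Thus $h$ induces a homomorphism $s:W_G\to U$. The endomorphism $g\circ s$ is the identity, so $W_G$ is essential.

The query $Q'_G$ has no tight atoms, so every homomorphism from it is separating. Each essential witness therefore embeds into $Q'_G$ by a right inverse. It is thus a forest of binary atoms, and has submodular width at most $1$.

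**Item (3).** Every directed cycle of $E$-atoms is a model. By Lemma 4.3(3), an essential witness is therefore a directed cycle or a directed path. Both have generalized hypertreewidth at most $2$.

**Item (4).** These queries are variable-disjoint unions of pieces of the forms $\{C_i(x,y),V(x,y)\}$, $\{\mathrm{Var}_v(x),V(x,y)\}$ and $\{E(x,y)\}$. Only the relation name $V$ is repeated. After unifying groups of $V$-atoms, the variables of each connected component still lie in a single atom. Now apply Lemma 4.3(3). ∎

## C Proof of Theorem 3.2(1)

### C.1 Acyclic Self-Join-Free Queries

We need Theorem 3.1 for subset repairs. This variant is noted in [10], and it can be derived as follows.

Let $Q'$ be acyclic and self-join-free, with $q'$ atoms, and let $p$ be its relative frequency under $\mathrm{sr}$. Discard the relations that $Q'$ does not mention. Add a new non-key position to every relation, keeping the existing key positions. Replace each fact by $K\ge2$ copies that differ in the new position, and put a fresh variable in that position of each atom of $Q'$.

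The new query is acyclic and self-join-free. In a uniform operational repair of the new database, each block is independently empty with probability at most $1/K$. Otherwise, it keeps a copy of a uniformly random fact. So the new value of $\mathrm{RF}^{\mathrm{ur}}$ lies between $(1-1/K)^{q'}p$ and $p$. Taking $K=\lceil 3q'/\varepsilon\rceil+1$ gives an FPRAS for $p$.

Conditioning on the fact chosen from a block amounts to replacing the block by that fact. The problem is therefore self-reducible. By [17], the subset repairs that satisfy $Q'$ can be sampled almost uniformly in polynomial time.

### C.2 Proof of Lemma 5.2

List the essential witnesses. Let $W$ be one of them, with tight atoms $\alpha_1,\dots,\alpha_\tau$.

Using perfect hash families [1, 21], compute in FPT time a family of colorings $\chi$ of the blocks of $D$ with the following property. For all distinct blocks $B_1,\dots,B_\tau$, some coloring has $\chi(B_i)=i$ for every $i$. If $\tau=0$, use one arbitrary coloring.

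Let $Q_W$ be the self-join-free CQ obtained by renaming each atom $\alpha=R(\bar t)$ of $W$ to $R_\alpha(\bar t)$. Define a database $D_{W,\chi}$ as follows.

- For a tight atom $\alpha_i$, the relation $R_{\alpha_i}$ contains copies of the $R$-blocks of color $i$. It has the same key as $R$.
- For a loose atom $\alpha$, the relation $R_\alpha$ contains copies of all $R$-facts. It has no key.

Each block of $D$ is copied into at most one relation of the first kind. Hence $S$ induces a uniformly random subset repair $S_{W,\chi}$ of $D_{W,\chi}$.

*Claim. $S\models Q$ if and only if $S_{W,\chi}\models Q_W$ for some $W$ and $\chi$.*

Suppose that $S\models Q$. By Lemma 4.3(2), some essential witness $W$ has a separating homomorphism $g$ to $S$. The facts $g(\alpha_1),\dots,g(\alpha_\tau)$ are distinct, so they lie in distinct blocks. For a coloring that gives these blocks the colors $1,\dots,\tau$, the map $g$ shows that $S_{W,\chi}\models Q_W$.

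Conversely, suppose that $S_{W,\chi}\models Q_W$. This gives a homomorphism $g:W\to D$ that sends every tight atom into $S$. For each loose atom $\alpha$, the repair $S$ contains a fact from the block of $g(\alpha)$. The non-key variables of $\alpha$ occur nowhere else, so we can redefine $g$ on them to send $\alpha$ to that fact. We obtain a homomorphism from $W$ to $S$, and so $S\models Q$. This proves the claim.

Now apply Theorem 5.1 to $Q_W$ and $D_{W,\chi}$, ignoring the keys. For each listed decomposition, add one atom per bag to $Q_W$, over a fresh relation name without a key. Add the corresponding bag relations to $D_{W,\chi}$. The resulting query is self-join-free and acyclic.

Every homomorphism from $Q_W$ to $S_{W,\chi}$ is also a homomorphism to $D_{W,\chi}$. Hence $S_{W,\chi}\models Q_W$ exactly when one of the extended queries holds in $S_{W,\chi}$ together with its bag relations.

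Let $E_1,\dots,E_M$ be the resulting events, over all $W$, all $\chi$ and all decompositions, omitting the empty ones. Since the queries are self-join-free, an event is empty exactly when its query fails on the whole extended database.

Item (1) now follows from the claim, and item (2) from the tractability of acyclic queries. Item (3) follows from Section C.1. When sampling, we choose independent uniform facts in the blocks that were not copied into a relation of the first kind. ∎

### C.3 Analysis of the Procedure

If $M=0$, the answer is $0$. Otherwise, since $S-Z\models Q$ implies $S\models Q$, we have $\mathrm{RF}^\star=\sum_ip_it_i$. By (1), each $p_i$ is at most $\mathrm{RF}^{\mathrm{sr}}\le(3/2)^q\,\mathrm{RF}^\star$.

Assume that $\varepsilon\le1$. Estimate each $p_i$ with relative error $\varepsilon/3$, and each $t_i$ with additive error
$$\xi=\varepsilon\,(2/3)^q/(3M).$$
The total error is then at most
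$$\tfrac\varepsilon3\,\mathrm{RF}^\star+\tfrac43M\xi\,(3/2)^q\,\mathrm{RF}^\star\ \le\ \varepsilon\,\mathrm{RF}^\star .$$

By Hoeffding's inequality, $O(\xi^{-2}\log(2M/\delta))$ trials suffice for each $t_i$, using samplers with total variation error $\xi/4$.

It remains to test whether $S-Z\models Q$. This database is consistent. By Lemma 4.3(2), it satisfies $Q$ exactly when some essential witness maps to it, and Theorem 5.1 decides this in FPT time. ∎

## D Proof of Lemma 6.2

### D.1 The Database

For $\alpha\in W$ and $\gamma\in\Gamma_\alpha$, obtain the fact $\alpha[\gamma]$ from $\alpha$ by replacing each variable $x$ with the new constant $\langle x,\gamma|_{Y_x}\rangle$. There is one exception. If $\alpha$ is loose and $x$ is in one of its non-key positions, we use $\langle x,\gamma\rangle$ instead.

We say that $\alpha[\gamma]$ has *type* $\alpha$, and we call it *costly* if $\alpha$ is tight. Since $W$ is consistent, facts of different types lie in different blocks. There are at most $N^d\le P$ facts of each type.

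Pad every block of costly facts to size exactly $P$ with *dummy* facts. A dummy fact has the key values and the type of its block, and holds distinct fresh constants in its non-key positions. This is possible because a tight atom has a non-key position. The resulting database $D$ has at most $qN^dP$ facts.

Two properties of $D$ will be used.

- **(D1)** There is a homomorphism $\pi:D\to W$ that sends each fact to its type. It sends $\langle x,\cdot\rangle$ to $x$. It sends the fresh constant in position $i$ of a dummy fact to the $i$-th term of its type.
- **(D2)** In a fact that is not costly, each non-key position holds a non-rigid constant that occurs only once in $D$.

### D.2 Item (1)

Let $(\gamma_\alpha)$ be a selection without faults. The $\tau$ facts $\alpha[\gamma_\alpha]$ with $\alpha$ tight lie in distinct blocks of size $P$. So $S$ contains all of them with probability $P^{-\tau}$.

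Suppose that it does. Map each tight atom $\alpha$ to $\alpha[\gamma_\alpha]$. Map each loose atom $\alpha$ to the fact that $S$ keeps from the block of $\alpha[\gamma_\alpha]$. No variable is broken, and the non-key variables of loose atoms occur only once. These choices therefore define a homomorphism from $W$ to $S$, and $S\models Q$.

### D.3 Item (2)

Suppose that $S\models Q$, and let $U\subseteq S$ be the image of a disjunct. Let $A$ be the set of costly facts in $U$, and let $j=|A|-|\pi(A)|$. Note that $j\le q$.

Let $X$ consist of the facts of $A$ that share their type with another fact of $A$, and let $J=\pi(X)$. Then $|J|\le j$ and $|X|=j+|J|\le2j$.

**Step 1: Merging duplicates.** Let $\sim$ be the least equivalence relation on the terms of $U$ under which any two facts of $A$ of the same type agree position by position. It relates only constants $\langle x,\cdot\rangle$ with the same $x$. Every constant in a class with more than one element occurs in $X$.

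The quotient $U'=U/{\sim}$ is a model of $Q$, and $\pi$ induces a homomorphism $\pi':U'\to W$. By (D2), the image in $U'$ of a fact that is not costly is loose. So every tight atom of $U'$ is the image of a costly fact. All costly facts of one type have the same image, and hence $\pi'$ is separating.

Since $W$ is essential, $\pi'$ has a right inverse $s:W\to U'$. The map $s$ is injective on atoms, so it is separating. By Lemma 4.3(1), $s(\alpha)$ is tight whenever $\alpha$ is tight, and it is then the image of a costly fact of type $\alpha$. So every tight type occurs in $A$, and
$$|A|=\tau+j .$$

**Step 2: Extracting a selection.** For each $\alpha\in W$, choose a fact $F_\alpha\in U$ whose image in $U'$ is $s(\alpha)$. It has type $\alpha$, and it is costly if $\alpha$ is tight. Dummy facts have tight types, so in all cases $F_\alpha=\alpha[\gamma_\alpha]$ for some $\gamma_\alpha\in\Gamma_\alpha$. This defines a selection. Moreover,
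$$A=X\cup\{\alpha[\gamma_\alpha]\mid\alpha\text{ is tight}\}. \tag{2}$$

The constant that $F_\alpha$ holds in place of a variable $x$ belongs to the class $s(x)$. Call $x$ *damaged* if this class has more than one element.

A variable that is not damaged is not broken, since all the facts $F_\alpha$ hold the same constant in its place. If $x$ is damaged, then the constants of $s(x)$ have the form $\langle x,\cdot\rangle$ and occur in $X$, so $x$ occurs in an atom of $J$. The selection therefore has at most $|J|\le j$ faults. By hypothesis, $j\ge j_0$.

**Step 3: Counting.** We claim that the selection is determined by the following data:

- (i) the set $X$ and the set of damaged variables;
- (ii) for each atom $\alpha$ and each damaged $x\in\mathrm{var}(\alpha)$, the constant that $F_\alpha$ holds in place of $x$;
- (iii) one value in $[N]$ for each signal $y$ such that $\psi(y)$ contains no damaged variable.

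Fix $\alpha$ and $y\in Y_\alpha$. If $\psi(y)$ contains no damaged variable, then by (†) all atoms that meet $\psi(y)$ give $y$ the same value. This is the value recorded in (iii).

Otherwise, take a shortest path $x_0,\dots,x_k$ inside $\psi(y)$ from a variable of $\alpha$ to a damaged variable. Put $\beta_0=\alpha$, and for $i\ge1$ let $\beta_i$ be an atom that contains $x_{i-1}$ and $x_i$. For $i<k$, the atoms $\beta_i$ and $\beta_{i+1}$ share the undamaged variable $x_i$, so they give $y$ the same value. Hence $\gamma_\alpha(y)=\gamma_{\beta_k}(y)$. This value can be read from the constant that $F_{\beta_k}$ holds in place of $x_k$, which is recorded in (ii). This proves the claim.

There are at most $qN^d$ costly facts, and $|X|\le2j\le2q$. So there are at most $f\cdot N^{2dj}$ choices for (i). Every constant in (ii) occurs in $X$, so there are at most $f$ choices for (ii) once (i) is fixed. There are at most $N^{|Y|}$ choices for (iii). By (2), at most $f\cdot N^{|Y|+2dj}$ sets $A$ can arise with a given value of $j$.

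**Step 4: The union bound.** A fixed set of $\tau+j$ costly facts is contained in $S$ with probability at most $P^{-\tau-j}$. Since $N^{2d}/P=N^{-\kappa d}$, we conclude that
$$\Pr[S\models Q]\ \le\sum_{j_0\le j\le q} f\cdot N^{|Y|+2dj}\,P^{-\tau-j}\ \le\ (q+1)\,f\cdot N^{|Y|-\kappa dj_0}\,P^{-\tau}. \qquad ∎$$

## E Proof of Theorem 3.2(2)

Assume that $\mathcal C$ has unbounded essential width, and that $\mathsf{OCQA}^\star[\mathcal C]$ has a weak approximation with factor $(|D|+2)^a$. This algorithm can distinguish two ranges of values whose ratio exceeds $(|D|+2)^{2a}$.

### E.1 Bounded Arity

Let $r$ bound the arity. The essential witnesses of $\mathcal C$ then have unbounded treewidth. Let $(G,k)$ be an instance of Clique with $k\ge2$, and put
$$j_0=k+8a+1,\qquad L=rj_0 .$$

Enumerate $\mathcal C$ and the essential witnesses of its members until we find a witness $W$ whose Gaifman graph has a $kL\times kL$ grid minor. The search ends by the excluded grid theorem [23], and its outcome depends only on $k$. Let the vertex set of $G$ be $[N]$. By adding isolated vertices, we may assume that $N$ exceeds any prescribed computable function of $k$.

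**The network.** Divide the rows of the grid into $k$ bands of $L$ consecutive rows, and do the same for the columns. The signals are $\mathrm{row}_i$ and $\mathrm{col}_i$ for $i\in[k]$. Let $\psi$ send each signal to the union of the branch sets in its band, which is connected. Each variable carries at most two signals, so the load is $d=2r$.

Let $\Gamma_\alpha$ consist of the maps $\gamma:Y_\alpha\to[N]$ such that, whenever $\mathrm{row}_i,\mathrm{col}_{i'}\in Y_\alpha$:

- if $i=i'$, then $\gamma(\mathrm{row}_i)=\gamma(\mathrm{col}_{i'})$;
- if $i\ne i'$, then $\gamma(\mathrm{row}_i)$ and $\gamma(\mathrm{col}_{i'})$ are adjacent in $G$.

**Correctness.** A clique $v_1,\dots,v_k$ gives a selection without faults, by assigning $v_i$ to both $\mathrm{row}_i$ and $\mathrm{col}_i$.

Conversely, a selection with fewer than $j_0$ faults has fewer than $L$ broken variables. Each band therefore contains a line of the grid whose branch sets have no broken variable. Choose one such line in every band. By (†), the atoms that meet the chosen line of the $i$-th row band give $\mathrm{row}_i$ a common value $u_i$. In the same way we obtain values $v_i$ for the columns.

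The chosen lines for $\mathrm{row}_i$ and $\mathrm{col}_{i'}$ cross in a branch set. An atom that meets this branch set shows that $u_i=v_{i'}$ if $i=i'$, and that $u_i$ and $v_{i'}$ are adjacent otherwise. So $u_1,\dots,u_k$ is a clique.

**The gap.** Apply Lemma 6.2 with $\kappa=1$. Then $P=N^{6r}$ and $|D|+2\le3qN^{8r}$. By (1), we have $\mathrm{RF}^\star\ge(2/3)^qP^{-\tau}$ if $G$ has a $k$-clique. Otherwise,
$$\mathrm{RF}^\star\ \le\ f\cdot N^{2k-2rj_0}P^{-\tau}\ \le\ f\cdot N^{-16ra-2}P^{-\tau}.$$
The ratio of the two bounds exceeds $(|D|+2)^{2a}$ once $N^2>f\cdot(3/2)^q(3q)^{2a}$. We obtain a randomized FPT algorithm for Clique, contrary to assumption (a).

### E.2 Unbounded Arity

Let $\eta,\rho,\Delta$ be the constants of randomized Gap-ETH, and put $\kappa=\lceil5\Delta/\rho\rceil$. Let $\theta>0$ be a small constant, to be chosen below. Fix a pair in $\mathcal C$ with an essential witness $W$ whose width is large enough for Theorem 6.3 with $\theta/3$ in place of $\theta$.

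**The network.** Let $\varphi$ be a formula with $m$ clauses, where $m$ is large. Its incidence graph has at most $4m$ vertices, and between $m$ and $3m$ edges. Take its vertices as the signals, and obtain $\psi$ from Theorem 6.3. The load is $d=\lceil\theta m\rceil$.

Let $N=8$. The *legal* values of a propositional variable are its two truth values. The legal values of a clause are its at most seven satisfying assignments. Let $\Gamma_\alpha$ consist of the maps that give legal values to the signals of $Y_\alpha$, such that a clause and one of its variables agree whenever both belong to $Y_\alpha$.

**Correctness.** A satisfying assignment of $\varphi$ gives a selection without faults.

Conversely, consider a selection whose broken variables all lie in a set $J$ of $j$ atoms. Call the signals of $\bigcup_{\alpha\in J}Y_\alpha$ *bad*. There are at most $jd$ of them. By (†), every other signal has a single value in all atoms that meet its set. Use these values to define a truth assignment, choosing arbitrary values for the bad propositional variables.

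Suppose that a clause is not bad and has no bad variable. For each of its variables, some atom carries both signals, so their values agree. The clause is therefore satisfied. Hence at most $\Delta jd$ clauses are violated.

It follows that, if every assignment violates at least $\rho m$ clauses, then every selection has at least $j_0=\rho m/(\Delta d)$ faults.

**The gap.** We have $\kappa dj_0\ge5m$ and $|Y|\le4m$. By Lemma 6.2 and (1), we have $\mathrm{RF}^\star\ge(2/3)^qP^{-\tau}$ if $\varphi$ is satisfiable, and $\mathrm{RF}^\star\le f\cdot8^{-m}P^{-\tau}$ for a no-instance. Here $q$ and $f$ are constants, and $|D|=O(8^{(\kappa+3)\theta m})$.

Constructing $D$ and running the weak approximation takes time $8^{b(\kappa+3)\theta m}\,\mathrm{poly}(m)$, for a constant $b$. Neither $b$ nor $\kappa$ depends on $\theta$. Choose $\theta$ so that
$$3b(\kappa+3)\theta<\eta\qquad\text{and}\qquad 2a(\kappa+3)\theta\le1/2 .$$
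Then $(|D|+2)^{2a}=O(8^{m/2})$, which is below the gap for large $m$. The running time is $O(2^{\eta m})$. This contradicts assumption (b). ∎

## F Proof of Corollary 6.4

**Lower bound.** Let $D$ be a database for $(\Sigma^\circ,Q^\circ)$. Each block $B$ contains at most one fact that ends in $\mathsf c$, and only such facts can be used by $Q^\circ$. Keep these facts, drop their last position, and give each the probability $1/|B|$. The probability of $Q$ on the resulting tuple-independent database is exactly $\mathrm{RF}^{\mathrm{sr}}(D,\Sigma^\circ,Q^\circ)$. Now apply Theorem 3.2(2).

**Upper bound.** Appending $\mathsf c$ to the facts of a possible world gives a consistent database. By Lemma 4.3(3), every atom of an essential witness ends in $\mathsf c$, and is therefore tight. By Lemma 4.3(2), a world satisfies $Q$ exactly when some essential witness, with its last position dropped, maps into it injectively on atoms.

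We can now repeat Appendix C with $Z=\emptyset$, coloring facts instead of blocks. Copied facts retain their probabilities, and bag facts have probability $1$. In place of Section C.1 we use the main theorem of [7], which gives an FPRAS in combined complexity for self-join-free CQs of bounded hypertree width on tuple-independent databases. Conditional sampling follows by setting the probabilities to $0$ or $1$, one fact at a time. ∎
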